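# Projection estimators that are always copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wavelet estimator of a copula function is an orthogonal projection of the empirical copula, and it need not be a copula. We ask whether another basis, or another projection, can remove this defect. An $L^2$-orthogonal projection onto finitely many tensor-product functions cannot, unless it takes the same value at all copulas. We then consider all affine idempotent maps of finite rank from the $d$-copulas to themselves. If such a map leaves in place, on average, more than $1/2+1/r$ of the mass of the permutation checkerboards of some order $r\ge3$, it is a patchwork construction and reproduces the masses of a grid exactly. For $d=2$ the constant is best possible. Hence no consistent sequence of these maps has integrable analyzing functions or continuous densities. Finally, for bivariate samples of fixed size $n$, an orthogonal projection of the empirical copula matrix that always returns a discrete copula either changes nothing or, for some sample, changes an entry by at least $1/72-2/n$.

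*Key words and phrases.* Copula, wavelets, shape-preserving projection, patchwork copula, doubly stochastic matrix.

## 1 Introduction

Copulas separate the dependence structure of a random vector from its margins; see Sklar (1959) and Nelsen (2006). When an estimated copula is used to simulate data or to aggregate risks, it should itself be a copula, with nonnegative mass and uniform margins.

Many nonparametric estimators are truncated expansions. Genest, Masiello and Tribouley (2009) expanded the copula density in wavelets, and Morettin et al. (2010) applied wavelet smoothing to the empirical copula. Medina, Morettin and Toloi (2020) expanded the copula function directly, for independent and for mixing data. Their basic estimator is linear in the empirical copula and reproduces every function of the approximation space, but nothing in its construction makes it a copula. Recently, Kossumov, Nešlehová and Omelka (2026) proved, for a wide class of bases, that the full sequence of coefficients determines the copula. Our concern is with truncations.

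Other linear methods do return copulas. Li, Mikusiński and Taylor (1998) and Kulpa (1999) studied approximations built from partitions of unity. Sancetta and Satchell (2004) and Segers, Sibuya and Tsukahara (2017) studied Bernstein smoothing, which is not a projection because it alters copulas in its own range. The shape-preserving wavelet operators of Dechevsky and Penev (1997) give up orthogonality. Checkerboard approximations, and the patchworks that generalize them (Durante, Fernández Sánchez and Sempi (2013)), do provide projections.

Positive projections are well understood on vector lattices. Douglas (1965) described the contractive projections of $L^1$ through conditional expectations, and Darsow and Olsen (2010) characterized the copulas that are idempotent for the Markov product. Chalmers, Mupasiri and Prophet (2006) treated projections that preserve a cone. Li, Tam and Tsing (2002) determined the linear maps of the doubly stochastic matrices *onto* themselves. These results do not describe the projections of the set of copulas. The cone generated by that set is not a lattice cone, and its projections may mix the coordinates, as symmetrization does.

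Here we ask which projection estimators are always copulas. We show that an orthogonal tensor-product expansion never is, apart from constant maps. Our main result classifies the projections of finite rank whose accuracy exceeds an explicit threshold, which is sharp in dimension two: they are all patchworks. We have not found this question, or such a classification, in the literature.

Section 2 states the results, first for orthogonal series, then for general projections, and then for a fixed sample size. Section 3 gives examples, including those that show sharpness. Section 4 collects some remarks, and the proofs are in the Appendix.

## 2 Projection estimators

Let $d\ge2$, $S=[0,1]^d$, and let $\mathcal C$ be the set of $d$-copulas. We use the same letter for a copula and for its measure. The independence copula is $\Pi$, the Lebesgue measure of $A$ is $|A|$, and $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(S)$. By Fubini's theorem, every distribution function $G$ on $S$ and every $\psi\in L^1(S)$ satisfy

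$$\int_S G\psi\,du=\int_S\Big[\int_{[x,\mathbf 1]}\psi(u)\,du\Big]dG(x).\tag{2.1}$$

Let $C_n$ be the empirical copula, that is, the empirical distribution function of the normalized ranks. Let $\{\Phi_{l,\mathbf k}\}_{\mathbf k}$ be the orthonormal father wavelets of level $l$ on $S$. By (2.1), the estimator of Medina, Morettin and Toloi (2020) is

$$\tilde C_l=\sum_{\mathbf k}\langle C_n,\Phi_{l,\mathbf k}\rangle\Phi_{l,\mathbf k},\tag{2.2}$$

the orthogonal projection of $C_n$ onto their span.

### 2.1 Orthogonal series

One may try to repair (2.2) by changing the wavelet, adapting it to the boundary, or expanding $C_n-\Pi$ instead of $C_n$. The first theorem excludes all these attempts.

**Theorem 2.1.** *Let $P$ be the orthogonal projection onto a closed affine subspace $\mathcal E$ of $L^2(S)$, and suppose that $PC$ is a copula for every $C\in\mathcal C$. If all the copulas $PC$ are absolutely continuous, then $P$ is constant on $\mathcal C$. The absolute continuity is automatic when every element of $\mathcal E$ is a finite sum of products of univariate $L^2$ functions.*

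**Proof.** Deferred to the Appendix. □

A failure at one copula shows up in samples, both for i.i.d. data and for time series.

**Proposition 2.2.** *Let $TG=G_0+\sum_{j=1}^m(\int G\psi_j)G_j$, with $G_j\in L^2(S)$ and $\psi_j\in L^1(S)$, and suppose that $TC$ is not a copula. For any stationary ergodic sequence with continuous margins and copula $C$, almost surely $TC_n$ is not a copula for all large $n$.*

**Proof.** The Glivenko–Cantelli theorem for ergodic sequences gives $\|C_n-C\|_\infty\to0$ almost surely. Hence $TC_n\to TC$ in $L^2(S)$, where $\mathcal C$ is closed. □

### 2.2 General projections

We now allow arbitrary coefficients and singular copulas. Consider a map $T$ under the following assumptions.

(A1) $T:\mathcal C\to\mathcal C$ is affine and $T\circ T=T$.

(A2) $T\mathcal C$ lies in an affine space of finite dimension.

No continuity is assumed. To measure the accuracy of $T$, fix $r\ge3$ and put $I_a=[(a-1)/r,a/r)$. For permutations $\sigma=(\sigma_2,\dots,\sigma_d)$ of $\{1,\dots,r\}$, let

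$$S_\sigma=\bigcup_{a=1}^r I_a\times I_{\sigma_2(a)}\times\dots\times I_{\sigma_d(a)},$$

and let $C_\sigma$ be the copula that is uniform on $S_\sigma$. The *fidelity* of $T$ is

$$F_r(T)=\frac1{(r!)^{d-1}}\sum_\sigma (TC_\sigma)(S_\sigma).$$

It equals $1$ for the identity and $r^{1-d}$ for a constant map. Our last assumption is the following.

(A3) $F_r(T)>\frac12+\frac1r$ for some $r\ge3$.

Let $\mathcal M$ be the space of finite signed Borel measures $\eta$ on $S$ such that the univariate margins of $|\eta|$ have bounded densities. Let $\mathcal P_1,\dots,\mathcal P_d$ be finite partitions of $[0,1]$ into Borel sets of positive measure. A *cell* is a set $Q=A_1\times\dots\times A_d$ with $A_i\in\mathcal P_i$, and $\mathcal M_Q$ is the space of elements of $\mathcal M$ concentrated on $Q$. A *patch* on $Q$ is a probability measure whose $i$th margin is uniform on $A_i$ for each $i$.

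We call $T$ a *patchwork projection* if

$$TC=\sum_Q\sum_{t=1}^{t_Q}\gamma_{Q,t}(C|_Q)\,\nu_{Q,t},\tag{2.3}$$

where $\nu_{Q,1},\dots,\nu_{Q,t_Q}$ are mutually singular patches on $Q$, and the $\gamma_{Q,t}$ are positive linear functionals on $\mathcal M_Q$ with

$$\sum_t\gamma_{Q,t}(\eta)=\eta(Q),\qquad \gamma_{Q,t}(\nu_{Q,s})=\mathbb I\{s=t\}.$$

Such a map satisfies $(TC)(Q)=C(Q)$ for every cell.

**Theorem 2.3.** *Under* (A1)–(A3), *$T$ is a patchwork projection, and its partitions can be chosen so that*

$$\sum_{A\in\mathcal P_i}\sum_{a=1}^r\frac{|A\cap I_a|^2}{|A|}>\frac12+\frac1{2r},\qquad i=1,\dots,d.\tag{2.4}$$

*In particular, each $\mathcal P_i$ has more than $(r+1)/2$ sets. Conversely, every patchwork projection satisfies* (A1) *and* (A2).

**Proof.** Deferred to the Appendix. □

For $d=2$ and every $r\ge3$, the theorem fails if equality is allowed in (A3); see Section 3.2.

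Call a sequence $T_m$ *consistent* if $T_mC\to C$ for every copula $C$. Then $F_r(T_m)\to1$ for each $r$. So a consistent sequence of maps satisfying (A1) and (A2) eventually consists of patchwork projections. This is incompatible with regularity of either the coefficients or the output.

**Corollary 2.4.** *Assume* (A1), (A2) *and one of the following conditions.*

(a) *$TC$ is an affine function of finitely many coefficients of the form*
$$\ell(C)=\int_S(C\psi+\nabla C\cdot w)\,du,\qquad \psi\in L^1(S),\quad w\in L^2(S;\mathbb R^d).$$

(b) *Every copula $TC$ has a density that is continuous on $S$.*

*Then $F_r(T)\le\frac12+\frac1r$ for all $r\ge3$, and $\|TC_\sigma-C_\sigma\|_\infty\ge2^{-d}/18$ for some $C_\sigma$ of order $3$. In particular, no sequence of such maps is consistent.*

**Proof.** Deferred to the Appendix. □

Condition (a) covers orthogonal and biorthogonal wavelets, separable or not. It also covers projections that are orthogonal for the Sobolev scalar product of Siburg and Stoimenov (2008). Condition (b) covers smooth interpolation schemes.

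### 2.3 A fixed sample size

The preceding results concern one map that must work for all sample sizes. In practice the level depends on $n$, and a discrete transform is applied to the matrix $(C_n(i/n,j/n))_{0\le i,j\le n}$. We now treat this situation for $d=2$.

A *discrete copula* is the restriction of a copula to this grid. The discrete copulas correspond to the doubly stochastic matrices of order $n$. By the Birkhoff–von Neumann theorem, their extreme points are the $n!$ empirical copula matrices of samples without ties.

Let $P$ be the Euclidean orthogonal projection onto an affine space of $(n+1)\times(n+1)$ matrices. Define $T_PC$ by restricting $C$ to the grid, applying $P$, and interpolating bilinearly.

**Theorem 2.5.** *Suppose that $P$ maps each of the $n!$ empirical copula matrices to a discrete copula. If $F_3(T_P)>5/6$, then $P$ leaves all of them unchanged. Consequently, either $P$ leaves all of them unchanged, or it changes some entry of one of them by at least $1/72-2/n$.*

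**Proof.** Deferred to the Appendix. □

## 3 Examples

Throughout this section, $d=2$.

### 3.1 Patchwork projections

Let $K_nC$ be the checkerboard approximation of order $n$, the bilinear interpolant of $C$ on the grid of mesh $1/n$. It has the form (2.3) with one uniform patch in each cell, and $F_r(K_n)=1$ when $r$ divides $n$.

For an example with two patches, split each cell into four equal squares. Let $\nu_{Q,1}$ be uniform on the two diagonal squares and $\nu_{Q,2}$ uniform on the other two, and let $\gamma_{Q,t}$ be the mass of the corresponding pair. This projection also records the sign of the dependence inside each cell.

### 3.2 Sharpness of the constants

Put $C^\top(u,v)=C(v,u)$ and $TC=\{K_rC+(K_rC)^\top\}/2$. Then (A1) and (A2) hold. For a uniform random permutation, $\sigma(\sigma(a))=a$ with probability $2/r$. Hence $F_r(T)=\frac12+\frac1r$.

Suppose that $T$ satisfied the conclusion of Theorem 2.3. Since $TC=TC^\top$, we would have $C(A\times B)=C(B\times A)$ for all $C\in\mathcal C$, $A\in\mathcal P_1$ and $B\in\mathcal P_2$. Apply this to the densities $1+\varepsilon\phi_1(u)\phi_2(v)$, with $\phi_1,\phi_2$ bounded and of mean zero. It follows that $1_A-|A|$ and $1_B-|B|$ are proportional, so $B$ is $A$ or its complement, up to a null set. This is impossible, because $\mathcal P_2$ has at least three sets.

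Similarly, symmetrization of matrices is an orthogonal projection that preserves discrete copulas. When $3$ divides $n$, its fidelity $F_3$ is exactly $5/6$, so the constant in Theorem 2.5 cannot be lowered.

### 3.3 A nonconstant orthogonal projection

Let $W\le C\le M$ be the Fréchet–Hoeffding bounds. The $L^2$-orthogonal projection of $C$ onto the line through $W$ and $M$ is $W+t(M-W)$, where

$$t=\frac{\langle C-W,M-W\rangle}{\|M-W\|_2^2}\in[0,1].$$

This is always a copula. Absolute continuity therefore cannot be dropped from Theorem 2.1.

## 4 Conclusions

One would like a finite expansion of the empirical copula to be linear, to reproduce the copulas in its range, and to be a copula. Above the fidelity threshold, only patchworks have all three properties. Wavelet series give up the third, Bernstein smoothing gives up the second, and least squares under the copula constraints gives up the first.

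We have not classified the projections at or below the threshold. The examples of Sections 3.2 and 3.3 show that they are varied. Nonlinear rules, such as thresholding, are outside the scope of our results.

## Appendix

### Proof of Theorem 2.1

The set $P\mathcal C$ is compact in $L^2(S)$. Choose $D,D'\in P\mathcal C$ at maximal distance, with densities $\rho,\rho'$, and put $f=D-D'$. For every copula $C$ we have $\|PC-D'\|_2\le\|f\|_2$, and $f$ is parallel to $\mathcal E$. Hence

$$\langle C,f\rangle=\langle PC,f\rangle\le\langle D,f\rangle.$$

By (2.1), $D$ maximizes $\int g\,dC$ over $\mathcal C$, where $g(x)=\int_{[x,\mathbf 1]}f$. Optimal plans for nondegenerate smooth costs are known to be singular (McCann, Pass and Warren (2012)). We use an elementary form of this idea.

Extend $\rho$ by zero outside $S$. For $t>0$, let $w_t(x)=\min_e\rho(x+te)$, where $e$ ranges over $\{0,1\}^d$. For measurable $\phi$ with $|\phi|\le2^{-d}$, put

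$$\zeta(y)=\sum_e(-1)^{|e|}(\phi w_t)(y-te).$$

Then $|\zeta|\le\rho$. Since $d\ge2$, all univariate margins of $\zeta$ vanish. Thus $\rho\pm\zeta$ are copula densities, and maximality gives

$$0=\int g\zeta=\int\phi(x)w_t(x)\Big[\int_{[x,x+t\mathbf 1]}f\Big]dx.$$

As $\phi$ is arbitrary, $w_t(x)\int_{[x,x+t\mathbf 1]}f=0$ almost everywhere. We have $w_t\to\rho$ in $L^1$ as $t\to0$, and so almost everywhere along a sequence. Dividing by $t^d$ and using the continuity of $f$, we get $\rho f=0$ almost everywhere.

Therefore, for almost every $x$ with $w_t(x)>0$, the function $f$ vanishes at all the corners $x+te$. Their alternating sum is $\pm\int_{[x,x+t\mathbf 1]}(\rho-\rho')$. Lebesgue's differentiation theorem, along the same sequence, now gives $\rho(\rho-\rho')=0$ almost everywhere. Both densities integrate to one, so $\rho=\rho'$, and $P\mathcal C$ is a single point.

For the last assertion, let a copula $C$ be a finite sum of products. Let $V_i$ be the span of the functions of $u_i$ obtained by integrating $C$ against products of $L^2$ functions of the other variables. Each $V_i$ has finite dimension and consists of Lipschitz functions, and $C\in V_1\otimes\dots\otimes V_d$. Hence $C$ has a bounded density. □

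### Proof of Theorem 2.3

We extend $T$ to a positive operator on $\mathcal M$ and study its action on the margins. Extending a projection into a complete lattice and then iterating it is a device familiar from the theory of injective envelopes; see Hamana (1979). We use two standard results.

- *Kantorovich's extension theorem* (Aliprantis and Burkinshaw (2006), Chapter 1). Let $G$ be a subspace of an ordered vector space $E$ such that every element of $E$ is dominated by an element of $G$. Then every positive linear map from $G$ into a Dedekind complete vector lattice has a positive linear extension to $E$.
- *The mean ergodic theorem for Markov operators* (Eisner et al. (2015), Chapters 8 and 13). Let $H$ be a positive operator on $L^\infty[0,1]$ with $H1=1$ and $\int Hf=\int f$. It extends to a contraction of $L^2$, whose fixed space is $L^2(\mathcal A)$ for some $\sigma$-algebra $\mathcal A$. Its Cesàro means converge strongly to $\mathbb E(\cdot\mid\mathcal A)$.

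Let $\mathcal X=(L^\infty[0,1])^d$, and let $\mathcal X_0$ be the subspace of vectors whose components have equal integrals. Let $\pi:\mathcal M\to\mathcal X_0$ send a measure to its vector of marginal densities. Both $\mathcal M$ and $\mathcal X$ are Dedekind complete vector lattices. Every nonnegative element of $\mathcal X_0$ is the image of a nonnegative product measure, so $\pi$ is onto.

A *lift* of $T$ is a pair of positive linear maps $R:\mathcal M\to\mathcal M$ and $H:\mathcal X\to\mathcal X$ such that $R=T$ on $\mathcal C$ and $H\pi=\pi R$. For any lift, $H\mathbf 1=\mathbf 1$ and $H\mathcal X_0\subset\mathcal X_0$.

**Lemma A.1.** *Under* (A1), *a lift exists. Compositions and convex combinations of lifts are lifts.*

*Proof.* Let $\eta\in\mathcal M$. Suppose that $|\eta|$ has mass $m$ and marginal densities $f_i$, and take $t>\max_i\|f_i\|_\infty$. Adding to $|\eta|$ the measure with density $(t-m)^{1-d}\prod_i(t-f_i(u_i))$ gives $t$ times a copula. So $|\eta|\le tC$ for some $C\in\mathcal C$.

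It follows that the linear span $\mathcal L$ of $\mathcal C$ is $\{\eta\in\mathcal M:\pi\eta\in\mathbb R\mathbf 1\}$, and that it dominates $\mathcal M$. Its nonnegative elements are the nonnegative multiples of copulas. Being affine, $T$ extends to a positive linear map on $\mathcal L$ with $\pi T=\pi$. Kantorovich's theorem extends it further to a positive map $R$ on $\mathcal M$.

If $\pi\eta=0$, then $\eta\in\mathcal L$ and $\pi R\eta=0$. Hence $H\pi\eta=\pi R\eta$ defines a positive linear map on $\mathcal X_0$. Since $\mathbf 1\in\mathcal X_0$, Kantorovich's theorem extends it to $\mathcal X$. The last assertion follows from $T\circ T=T$. □

Write $(Hf)_i=\sum_jH_{ij}f_j$, where the $H_{ij}$ are positive operators on $L^\infty[0,1]$. The matrix $\Theta(H)$ with entries $\Theta_{ij}=\int H_{ij}1$ is stochastic. Put

$$p_r=\frac{(r-1)F_r(T)-1}{r-2}.$$

Assumption (A3) is equivalent to $p_r>\frac12+\frac1{2r}$.

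**Lemma A.2.** *For every lift and every $i$,*

$$p_r\le\sum_{a=1}^r\int_{I_a}H_{ii}1_{I_a}+\frac{1-\Theta_{ii}}r.\tag{A.1}$$

*Proof.* For $c\in\{1,\dots,r\}^d$, let $\lambda_c$ be the uniform measure of mass $1/r$ on $B_c=\prod_jI_{c_j}$. Then $\pi\lambda_c=(1_{I_{c_j}})_j$ and $r^{1-d}\sum_c\lambda_c=\Pi$. Also, $C_\sigma$ is the sum of the $\lambda_c$ with $B_c\subset S_\sigma$.

Choose $\sigma$ uniformly at random. A given box lies in $S_\sigma$ with probability $r^{1-d}$. Conditionally on this, any other box lies in $S_\sigma$ with probability at most $1/(r-1)$. The measures $R\lambda_c$ are nonnegative and $r^{1-d}\sum_c(R\lambda_c)(S)=1$. Therefore

$$F_r(T)\le p+\frac{1-p}{r-1},\qquad\text{where }p=r^{1-d}\sum_c(R\lambda_c)(B_c).$$

This says that $p_r\le p$. Bounding the mass of $B_c$ by the $i$th marginal mass of $I_{c_i}$ gives

$$p\le r^{1-d}\sum_c\sum_j\int_{I_{c_i}}H_{ij}1_{I_{c_j}}=\sum_a\int_{I_a}H_{ii}1_{I_a}+\frac1r\sum_{j\ne i}\Theta_{ij}.\qquad\square$$

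Now assume (A1)–(A3) and fix a lift $(R,H)$. Let $H_N=N^{-1}\sum_{k=1}^NH^k$. By Lemma A.1, $H_N$ also belongs to a lift.

*Step 1: the lift does not mix coordinates.* The sum in (A.1) is at most $\Theta_{ii}$. Hence every lift satisfies

$$\Theta_{ii}\ge\theta:=\frac{rp_r-1}{r-1}>\frac12.$$

For $v\in\mathbb R^d$, let $\operatorname{osc}v=\max_iv_i-\min_iv_i$. Looking at the coordinates where $v$ is largest and smallest, we obtain

$$\operatorname{osc}\{\Theta(H_N)v\}\ge(2\theta-1)\operatorname{osc}v\qquad\text{for all }N.\tag{A.2}$$

Let $Jf\in\mathbb R^d$ be the vector of integrals of $f\in\mathcal X$, and regard vectors as elements of $\mathcal X$ with constant components. Write $\Theta=\Theta(H)$. Since $f-Jf\in\mathcal X_0$ and $H$ preserves $\mathcal X_0$, we have $JHf\equiv\Theta Jf$ modulo $\mathbb R\mathbf 1$. By induction, $\Theta(H^k)v\equiv\Theta^kv$.

Take $v=w-\Theta w$ with $w\in\mathbb R^d$. Then

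$$\Theta(H_N)v\equiv N^{-1}(\Theta w-\Theta^{N+1}w)\longrightarrow0.$$

By (A.2), $w-\Theta w$ is a constant vector for every $w$. So the $j$th column of $\Theta$ is $e_j+c\mathbf 1$ for some $c$. Its entries lie in $[0,1]$, which forces $c=0$. Thus $\Theta$ is the identity matrix.

By positivity, $H_{ij}=0$ for $i\neq j$, and $H_{ii}1=1$. If $\int f=0$, the vector with $f$ in position $i$ and zeros elsewhere lies in $\mathcal X_0$. So does its image, whence $\int H_{ii}f=0$. Each $H_{ii}$ is therefore a Markov operator. Let $\mathcal A_i$ be its invariant $\sigma$-algebra. Applying (A.1) to $H_N$ and letting $N\to\infty$ gives

$$\sum_a\|\mathbb E(1_{I_a}\mid\mathcal A_i)\|_2^2\ge p_r>\frac12+\frac1{2r}.\tag{A.3}$$

For the trivial $\sigma$-algebra the left side equals $1/r$. Hence no $\mathcal A_i$ is trivial.

*Step 2: the lift preserves cells.* Let $Q=\prod_iA_i$ with $A_i\in\mathcal A_i$, and let $\eta\ge0$ in $\mathcal M$ be concentrated on $Q$. Then $(\pi\eta)_i\le K1_{A_i}$ for some $K$, and so

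$$(\pi R\eta)_i=H_{ii}(\pi\eta)_i\le K1_{A_i}.$$

Thus $R\eta$ is concentrated on $Q$, and it has the same mass as $\eta$. Splitting $S$ according to the sets $A_i$ and their complements, we conclude that every copula satisfies

$$R(C|_Q)=(TC)|_Q,\qquad (TC)(Q)=C(Q).\tag{A.4}$$

*Step 3: the $\sigma$-algebras are finite.* Let $A^1,\dots,A^q$ be a partition into non-null sets of $\mathcal A_1$, and take $B\in\mathcal A_2$ with $0<|B|<1$. By (A.4), the vector of masses $C(A^t\times B\times[0,1]^{d-2})$, $1\le t\le q$, is an affine function of $TC$.

Consider the copulas with densities $1+\varepsilon\phi(u_1)(1_B(u_2)-|B|)$, where $\phi$ is bounded with mean zero. Their mass vectors span an affine space of dimension $q-1$. By (A2), $q$ is bounded. The same argument applies to every coordinate, so each $\mathcal A_i$ is generated, up to null sets, by a finite partition $\mathcal P_i$.

Inequality (A.3) is now (2.4). Each $A$ contributes at most $1/r$ to (2.4), so $\mathcal P_i$ has more than $(r+1)/2$ sets.

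*Step 4: the action on one cell.* Fix a cell $Q=\prod_iA_i$. We first show that the restrictions $C|_Q$ span $\mathcal M_Q$. Let $\eta\ge0$ in $\mathcal M_Q$ have mass $m$ and marginal densities $f_i$. Let $\omega_j$ be the uniform probability density on the complement of $A_j$. Define $\zeta$ by adding to $\eta$ the signed measure with density

$$(d-1)m\prod_j\omega_j(u_j)-\sum_if_i(u_i)\prod_{j\ne i}\omega_j(u_j).$$

This density is bounded and vanishes on $Q$, and $\pi\zeta=0$. For small $\varepsilon>0$, the measure $\Pi+\varepsilon\zeta$ is therefore a copula whose restriction to $Q$ is $\Pi|_Q+\varepsilon\eta$. This proves the claim.

By (A.4), (A1) and (A2), $R$ is then idempotent and of finite rank on $\mathcal M_Q$. If $R\nu=\nu$, then $R|\nu|\ge|\nu|$. The two sides have equal mass, so $R|\nu|=|\nu|$. Hence $R\mathcal M_Q$ is a vector sublattice of finite dimension, and it has a basis of mutually singular probability measures $\nu_{Q,t}$.

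Write $R\eta=\sum_t\gamma_{Q,t}(\eta)\nu_{Q,t}$. Positivity, conservation of mass and idempotence give the required properties of the $\gamma_{Q,t}$. The $i$th marginal density of $\nu_{Q,t}$ is fixed by $H_{ii}$, so it is $\mathcal A_i$-measurable. It vanishes outside the atom $A_i$, and is thus uniform on $A_i$. Summing (A.4) over the cells gives (2.3).

Conversely, the measure (2.3) is nonnegative, and its $i$th marginal density is $\sum_QC(Q)1_{A_i}/|A_i|=1$. Idempotence and finite rank follow from the definition. □

### Proof of Corollary 2.4

Suppose that (A3) holds, and take $A\in\mathcal P_1$ and $B\in\mathcal P_2$ from Theorem 2.3. Both have measure strictly between $0$ and $1$. Put $m(C)=C(A\times B\times[0,1]^{d-2})$, so that $m(TC)=m(C)$.

Under (a), it follows that $m(C)=c+\ell(C)$ on $\mathcal C$, for a constant $c$ and one functional $\ell$ of the stated form. For all small $t$ there are intervals $I,I'\subset[0,1]$ of length $t$ with $|A\cap I|=|B\cap I'|=t/2$. Indeed, $x\mapsto|A\cap[x,x+t]|/t$ is continuous, and by Lebesgue's density theorem it takes values near $0$ and near $1$.

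Let $\phi_1=(2/t)(1_{I\cap A}-1_{I\setminus A})$, and define $\phi_2$ in the same way from $I'$ and $B$. Put

$$G_t(u)=\Big(\int_0^{u_1}\phi_1\Big)\Big(\int_0^{u_2}\phi_2\Big)u_3\cdots u_d.$$

For small $\varepsilon>0$, $\Pi+\varepsilon G_t$ is a copula, and $m(\Pi+\varepsilon G_t)-m(\Pi)=\varepsilon$. Hence $\ell(G_t)=1$. On the other hand, $G_t$ is supported on a set of measure $t^2$, with $|G_t|\le1$ and $|\nabla G_t|=O(1/t)$. So $\|\nabla G_t\|_2$ stays bounded while the supports shrink, and $\ell(G_t)\to0$. This is a contradiction.

Under (b), integrate the density of $TC$ over $B\times[0,1]^{d-2}$. The result is a continuous function of $u_1$. By (2.3) it is almost everywhere constant on each set of $\mathcal P_1$, so it is constant. This gives $m(C)=|A||B|$ for every copula, which the copulas of Step 3 contradict.

Thus $F_r(T)\le\frac12+\frac1r$ for all $r\ge3$. For $r=3$, some $\sigma$ satisfies $(TC_\sigma)(S_\sigma)\le5/6$, so one of its three boxes loses mass at least $1/18$. The mass of a box is an alternating sum of $2^d$ values of the copula. Hence $\|TC_\sigma-C_\sigma\|_\infty\ge2^{-d}/18$. □

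### Proof of Theorem 2.5

By convexity, $P$ preserves the set of discrete copulas, so $T_P$ satisfies (A1) and (A2). Suppose that $F_3(T_P)>5/6$. Theorem 2.3 gives partitions $\mathcal P_1,\mathcal P_2$ for which the left side of (2.4) exceeds $2/3$. It suffices to prove that both partitions consist of the $n$ grid intervals, because $T_P$ then preserves the mass of every grid square.

Let $A\in\mathcal P_1$ and $B\in\mathcal P_2$. The mass $C(A\times B)$ depends only on $K_nC$. Apply this to the densities $1+\varepsilon\phi(u)(1_B(v)-|B|)$, where $\phi$ has mean zero on each grid interval. We get $\int_A\phi=0$ for all such $\phi$, so $A$ is a union of grid intervals, up to a null set. The same holds for $B$. We regard $1_A$ and $1_B$ as vectors in $\mathbb R^n$.

The differences of discrete copulas span the space $\mathcal H$ of matrices that vanish on the boundary of the grid. The linear part $P_0$ of $P$ maps $\mathcal H$ into itself, and acts there as an orthogonal projection.

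Index $g\in\mathcal H$ by the interior nodes. Let $\Delta$ be the $n\times(n-1)$ matrix given by $(\Delta x)_i=x_i-x_{i-1}$, with $x_0=x_n=0$. The matrix of masses of $g$ is $\Delta g\Delta^\top$. The mass of $A\times B$ is the scalar product of $g$ with

$$f=(\Delta^\top1_A)(\Delta^\top1_B)^\top.$$

Since $P_0$ preserves this mass for all $g\in\mathcal H$, we have $P_0f=f$.

By (2.3), for every $g\in P_0\mathcal H$ the vector $\Delta g\Delta^\top1_B$ is constant on each set of $\mathcal P_1$. For $g=f$ this vector is $\|\Delta^\top1_B\|^2L1_A$, where $L=\Delta\Delta^\top$. The factor $\|\Delta^\top1_B\|^2$ is positive. Hence $L1_A$ is constant on each set of $\mathcal P_1$, for every $A\in\mathcal P_1$.

Now $L$ is the Laplacian of a path, so this is a form of equitability of the partition (see Godsil and Royle (2001)). Colour each grid interval by the set of $\mathcal P_1$ that contains it. Extend the colouring to $\mathbb R$ by reflection about $0$ and $1$. The condition on $L$ says that the colour of an interval determines the unordered pair of colours of its two neighbours.

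Suppose that two different grid intervals of $[0,1]$ have the same colour. Either the translation or the reflection that takes one to the other also matches the colours of their neighbours. By induction along the line, it preserves the whole colouring.

The isometries that preserve the grid and the colouring form a discrete group containing the reflections about $0$ and $1$. This group is therefore $\{x\mapsto\pm x+2k/q:k\in\mathbb Z\}$ for some integer $q\geq1$, and our supposition gives $q\ge2$. Almost every orbit meets $[0,1]$ in $q$ points, which are equally likely given the orbit. Let $\mathcal O$ be the $\sigma$-algebra of unions of orbits. It contains $\mathcal P_1$, so the left side of (2.4) is at most

$$s=\sum_{a=1}^3\int_{I_a}\mathbb E(1_{I_a}\mid\mathcal O).$$

If $q=2$, the orbits are $\{x,1-x\}$ and $s=\frac16+\frac13+\frac16=\frac23$. If $q\ge3$, each $I_a$ contains at most $2\lceil q/6\rceil\le2q/3$ points of an orbit, so $s\le2/3$ again. Both cases contradict (2.4). Thus $\mathcal P_1$ consists of the grid intervals, and so does $\mathcal P_2$, by symmetry.

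Finally, if $P$ changes some empirical copula matrix, then $F_3(T_P)\le5/6$. As in the preceding proof, $\|T_PC_\sigma-C_\sigma\|_\infty\ge1/72$ for some $\sigma$. Since $\|K_nC_\sigma-C_\sigma\|_\infty\le2/n$, the map $P$ changes an entry of the restriction of $C_\sigma$ by at least $1/72-2/n$. By convexity, it does the same to one of the empirical copula matrices. □
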